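# Honest Online Inference with Stochastic Gradient Descent: Random Scaling Needs No Burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random scaling confidence interval for averaged stochastic gradient descent (SGD) is justified by a functional central limit theorem, which fails when the algorithm starts far from the solution. We show that the interval remains valid, with the same critical values and no iterates discarded. In linear regression, its worst-case coverage over all parameters and all starting values converges to the nominal level, although its centre is not even uniformly consistent. For convex and for strongly convex losses, we find the sharp range of admissible starting values. The key is a Gaussian inequality: moving the starting point of the Wiener process never raises the rejection probability of the Kiefer–Vogelsang–Bunzel t-test if and only if the critical value is at least $\sqrt3$. We also determine the coverage when the step size decays so slowly that bias dominates noise.

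## 1 Introduction

Let $\beta^*\in\mathbb R^d$ minimize a convex function $Q(\beta)=\mathbb E\,q(\beta,Y)$. From a starting value $\beta_0$ and a data stream $Y_1,Y_2,\dots$, SGD computes
$$\beta_t=\beta_{t-1}-\gamma_t\nabla q(\beta_{t-1},Y_t),\qquad \gamma_t=\gamma_0t^{-a},$$
and reports $\bar\beta_n=n^{-1}\sum_{t=1}^n\beta_t$. For a fixed vector $v$, the random scaling interval of Lee, Liao, Seo and Shin (2022, LLSS hereafter) for $v'\beta^*$ is
$$v'\bar\beta_n\pm c\sqrt{\frac{v'\widehat V_nv}{n}},\qquad
\widehat V_n=\frac1{n^2}\sum_{s=1}^n\Big\{\sum_{t=1}^s(\beta_t-\bar\beta_n)\Big\}\Big\{\sum_{t=1}^s(\beta_t-\bar\beta_n)\Big\}'. \tag{1}$$
For fixed $\beta_0$ and $1/2<a<1$, their functional central limit theorem (FCLT) shows that the non-coverage probability tends to
$$\alpha(c)=\Pr\Big(W(1)^2>c^2\int_0^1\{W(r)-rW(1)\}^2dr\Big),$$
where $W$ is a standard Wiener process. For example, $\alpha(6.747)=0.05$ (Abadir and Paruolo, 1997).

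This guarantee is pointwise in $R=|\beta_0-\beta^*|$, which the user does not know. In linear regression the early iterates shift $\bar\beta_n$ by order $R/n$, so the FCLT needs $R=o(\sqrt n)$. With bounded gradients, SGD takes order $R^{1/(1-a)}$ steps to halve its error, and the FCLT needs $R=o(n^{(1-a)/(4-2a)})$. At $a=2/3$ this is $R=o(n^{1/8})$.

The experiments of LLSS hint that (1) is more robust than its justification. One of their logistic designs has $d=200$, $R\approx8$, $\gamma_0=1$, $a=0.667$ and $n=10^5$. There the nominal 95% plug-in and batch-means intervals cover 54% and 39% of the time, while (1) covers 92% of the time.

We therefore ask: *what is the worst-case coverage of (1) over starting values?* For every $c>\sqrt3$, which includes all confidence levels of at least 50%, we prove that it converges to exactly $1-\alpha(c)$ over the ranges in Table 1.

**Table 1.** Admissible distance $R$ from the starting value to the solution.

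| Loss | FCLT can fail unless | Interval (1) is uniformly valid for |
|---|---|---|
| Convex | $R=o(n^{(1-a)/(4-2a)})$ | $R=o(n^{1-a})$, sharp |
| Strongly convex | $R=o(n^{1/2})$ | $R=\exp\{o(n^{1-a})\}$, sharp |
| Least squares | $R=o(n^{1/2})$ | all $R$ |

The initial transient inflates both the error and the random scale. Theorem 1 shows that the second effect always compensates for the first. Section 3 treats the bias caused by $a<1/2$. There the coverage of the 95% interval tends to one or to zero according as $a$ is above or below a threshold near $0.427$.

Our results are asymptotic and concern two-sided intervals. They give valid joint regions by Bonferroni's inequality. We do not settle the corresponding question for the Wald test of several restrictions.

**Related work on SGD.** Random scaling has been extended to Markovian data (Li, Liang and Zhang, 2023) and to sketched Newton methods (Du et al., 2026), again through a centred Gaussian limit. Shao and Zhang (2022) and Sheshukova et al. (2026) give non-asymptotic Gaussian approximations whose errors grow with $R$. No centred approximation can reach the last column of Table 1, because it is false there. Closest in aim, Li and Wu (2026) obtain exact inference before burn-in for least squares with Gaussian errors. They propagate additional coefficients and correct for the initial condition. We leave (1) unchanged and allow non-Gaussian errors and nonlinear models. Bias of the order of the step size is known (Dieuleveut, Durmus and Bach, 2020; Lauand and Meyn, 2024), and Section 3 adds its effect on coverage.

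**Related work in econometrics and simulation.** The statistic is due to Kiefer, Vogelsang and Bunzel (2000). The observation that a transient inflates the centred partial sums belongs to the simulation literature. Schruben (1982) uses it to detect initialization bias, and Ockerman and Goldsman (1997) study the effect of transients on variance estimators. We know of no uniform coverage result there. Theorem 1 plays the role that the inequality of Bakirov and Székely (2005) plays in Ibragimov and Müller (2010), but it concerns a shift in the mean rather than unequal variances. Computing worst-case coverage along drifting sequences follows Andrews and Guggenberger (2010).

**Notation.** Let $\Delta_t=\beta_t-\beta^*$, $\Gamma_t=\sum_{s=1}^t\gamma_s$, $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$, and
$$S_t=\sum_{s=1}^tv'\Delta_s,\qquad D_n^2=\frac1n\sum_{t=1}^n\Big(S_t-\frac tnS_n\Big)^2 .$$
The interval (1) has length $2cD_n/n$, and it misses $v'\beta^*$ exactly when $|S_n|>cD_n$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. Constants $C,\lambda>0$ may change from line to line and do not depend on $n$.

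## 2 Online Inference without Burn-in

We first prove the inequality for the limiting process and then transfer it to SGD. The linear regression model comes last, with a comparison to other methods.

### 2.1 An inequality for the shifted Wiener process

A transient that lasts $o(n)$ steps adds a constant to all later partial sums, so $W$ is replaced by $\mu+W$. Put $Z=W(1)$ and $B(r)=W(r)-rW(1)$, which are independent, and define
$$V_\mu=\int_0^1\{B(r)+\mu(1-r)\}^2dr,\qquad p(\mu,c)=\Pr\big(|Z+\mu|>c\sqrt{V_\mu}\big).$$
Thus $p(0,c)=\alpha(c)$.

**Theorem 1.** *If $c\ge\sqrt3$, then $p(\mu,c)\le\alpha(c)$ for every $\mu\in\mathbb R$. If $0<c<\sqrt3$, then $\sup_\mu p(\mu,c)=1$.*

*Proof.* The second claim holds because $|Z+\mu|/\sqrt{V_\mu}\to\sqrt3$ as $\mu\to\infty$. For the first, we may take $\mu>0$ by symmetry. Expansion in the basis $\sqrt2\sin(\pi jr)$ gives
$$V_\mu=\sum_{j\ge1}\frac{(Z_j+\sqrt2\mu)^2}{\pi^2j^2}, \tag{2}$$
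where $Z,Z_1,Z_2,\dots$ are independent standard normal variables. We also use the formula of Craig (1991),
$$2\bar\Phi(x)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{x^2}{2\sin^2\varphi}\Big)d\varphi,\qquad x\ge0. \tag{3}$$

*Step 1: the case $\mu^2\le5/4$.* Let $\kappa=1+2\mu^2$. Since $e^{5/4}<7/2$, convexity gives $e^{\mu^2}\le\kappa$. The logarithm of the ratio of the density of $|Z+\mu|$ to that of $e^{\mu^2/2}|Z|$ is
$$\log\cosh(\mu x)-(1-e^{-\mu^2})x^2/2 .$$
This is a concave function of $x^2$ that vanishes at zero, so it can change sign only from positive to negative. Hence $|Z+\mu|$ is stochastically smaller than $e^{\mu^2/2}|Z|$, and so than $\sqrt\kappa|Z|$.

Next, for $s\ge0$, the inequality $e^{-y}\le(1+2y)^{-1/2}$ gives
$$\mathbb Ee^{-s(Z_j+\sqrt2\mu)^2/2}=\frac{e^{-\mu^2s/(1+s)}}{\sqrt{1+s}}\le\frac1{\sqrt{1+\kappa s}}=\mathbb Ee^{-s\kappa Z_j^2/2}.$$
By (2), $\mathbb Ee^{-sV_\mu/\kappa}\le\mathbb Ee^{-sV_0}$ for all $s\ge0$. By (3), therefore,
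$$p(\mu,c)\le2\,\mathbb E\bar\Phi\big(c\sqrt{V_\mu/\kappa}\big)\le2\,\mathbb E\bar\Phi\big(c\sqrt{V_0}\big)=\alpha(c).$$

*Step 2: a lower bound on $\alpha(c)$.* By (2), $\mathbb Ee^{-u^2V_0/2}=(u/\sinh u)^{1/2}\ge\sqrt{2u}\,e^{-u/2}$. Use this in (3) and substitute $c/\sin\varphi=c+x^2$. With the arithmetic–geometric mean inequality, we obtain
$$\alpha(c)\ge\frac{4e^{-c/2}}\pi\int_0^\infty\frac{e^{-x^2/2}\,dx}{\sqrt{(1+x^2/c)(1+x^2/(2c))}}
\ge\frac{4e^{-c/2}}\pi\int_0^\infty\frac{e^{-x^2/2}\,dx}{1+3x^2/(4c)}=:L(c).$$
The function $e^{c/2}L(c)$ is increasing and concave, so $L$ is log-concave. With $y=\sqrt{4c/3}$, the substitution $x=y\cot\varphi$ and (3) give the closed form
$$L(c)=4ye^{c/6}\bar\Phi(y).$$
Normal tables give $L(\sqrt3)>0.521$ and $L(3\sqrt3)>0.106>0.521e^{-1.6}$. By log-concavity,
$$\alpha(\sqrt3k)\ge0.521\,e^{-0.8(k-1)},\qquad1\le k\le3. \tag{4}$$

*Step 3: the case $\mu^2\ge5/4$ and $c=\sqrt3k$ with $1\le k\le3$.* Let $J=\int_0^1(1-r)B(r)dr$, which is $\mathcal N(0,1/45)$. The Cauchy–Schwarz inequality gives $c\sqrt{V_\mu}\ge k(\mu+3J)$. Treating the two signs of $Z+\mu$ separately, we get
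$$p(\mu,c)\le\bar\Phi(z_-)+\bar\Phi(z_+),\qquad z_\pm=\frac{5(k\pm1)}{2\varrho},\qquad\varrho=\sqrt{5+k^2}.$$

The hazard function $\phi/\bar\Phi$ is convex (Sampford, 1953). Integrating its tangent at zero gives $\bar\Phi(z)\le\frac12\exp(-\sqrt{2/\pi}\,z-z^2/\pi)$ for $z\ge0$. Moreover,
$$\sqrt{2/\pi}\,z_-+z_-^2/\pi\ge(k-1)\frac{1.98(\varrho+k-1)}{\varrho^2}\ge0.8(k-1).$$
The last inequality holds because $1.98(\varrho+k-1)-0.8\varrho^2$ is concave in $k$ and positive at $k=1$ and $k=3$. Thus $\bar\Phi(z_-)\le0.5e^{-0.8(k-1)}$.

The second derivative of $z_+^2$ in $k$ is $25(k^3-6k^2-15k+10)/\varrho^6$, which is negative on $[1,3]$. By (3), $t\mapsto\log\bar\Phi(\sqrt t)$ is convex and decreasing. Hence $\bar\Phi(z_+)$ is log-convex in $k$. Its values at the endpoints satisfy
$$\bar\Phi(5/\sqrt6)<0.021,\qquad\bar\Phi(10/\sqrt{14})<0.004<0.021e^{-1.6}.$$
Thus $\bar\Phi(z_+)\le0.021e^{-0.8(k-1)}$. Adding the two bounds and using (4) settles this case.

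*Step 4: the case $\mu^2\ge5/4$ and $c\ge3\sqrt3$.* Let $\omega_j=c^2/(\pi j)^2$ and $F(z)=\sum_{j=1}^N\omega_j(z_j+\sqrt2\mu)^2$. By (2), $p(\mu,c)$ is at most the sum of the standard Gaussian measures of the convex sets
$$K_\pm=\big\{z\in\mathbb R^{N+1}:\pm(z_0+\mu)\ge\sqrt{F(z)}\big\}.$$
A convex set at distance $\delta>0$ from the origin lies in a half-space of measure $\bar\Phi(\delta)$, so it suffices to bound the two distances.

For $t>-1$ we have $\min_x\{x^2+t(x+y)^2\}=ty^2/(1+t)$. On $K_+$, for $0<s<1$, this gives
$$|z|^2\ge|z|^2+s\{F(z)-(z_0+\mu)^2\}\ge\mu^2\Big\{\sum_{j=1}^N\frac{2s\omega_j}{1+s\omega_j}-\frac s{1-s}\Big\}.$$
On $K_-$ we have $z_0^2\ge\mu^2+F(z)$, and so
$$|z|^2\ge\mu^2\Big\{1+\sum_{j=1}^N\frac{2\omega_j}{1+\omega_j}\Big\}.$$
With $u=c\sqrt s$, the full series $\sum_{j\ge1}2s\omega_j/(1+s\omega_j)$ equals $u\coth u-1\ge u-1$. Taking $s=0.64$ for $K_+$ and letting $N\to\infty$ yields
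$$p(\mu,c)\le U(c):=\bar\Phi\big(\sqrt{c-125/36}\big)+\bar\Phi\big(\sqrt{5c/4}\big).$$
Since $e^{x^2/2}\bar\Phi(x)$ is decreasing, so is $e^{c/2}U(c)$, whereas $e^{c/2}L(c)$ is increasing. Finally,
$$U(3\sqrt3)<\bar\Phi(1.31)+\bar\Phi(2.54)<0.101<L(3\sqrt3).$$
Hence $U(c)\le L(c)\le\alpha(c)$ for all $c\ge3\sqrt3$. ∎

The inequality is false for each tail separately. The derivative of $\Pr(Z+\mu>c\sqrt{V_\mu})$ at $\mu=0$ is $\mathbb E\phi(c\sqrt{V_0})>0$.

### 2.2 Uniform validity for online SGD

**Assumption 1.**

(i) The $Y_t$ are i.i.d. and $Q$ is convex and differentiable. For all $\beta$, $\mathbb E\nabla q(\beta,Y)=\nabla Q(\beta)$ and $\mathbb E|\nabla q(\beta,Y)|^2\le K(1+|\beta-\beta^*|^2)$.

(ii) The Hessian $H=\nabla^2Q(\beta^*)$ is positive definite, and $|\nabla Q(\beta)-H(\beta-\beta^*)|\le K|\beta-\beta^*|^2$ for all $\beta$.

(iii) $\mathbb E|\nabla q(\beta,Y)-\nabla q(\beta^*,Y)|^2\to0$ as $\beta\to\beta^*$. Also $\sigma^2=v'H^{-1}\Omega H^{-1}v>0$, where $\Omega=\operatorname{Var}\nabla q(\beta^*,Y)$.

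These conditions cover the linear and logistic designs of LLSS and require only two moments of the gradient. In this section the model is fixed, while the deterministic starting value may depend on $n$. Define
$$\nu=\min\{t\ge0:|\Delta_t|\le1\},\qquad c_\tau=\Big(\frac1{c\sqrt{1-\tau}}+\frac\tau{\sqrt3}\Big)^{-1},\quad0\le\tau<1.$$

**Theorem 2.** *Let Assumption 1 hold, with $1/2<a<1$ and $c>\sqrt3$.*

*(a) If $\Pr(\nu>\tau n)\to0$ for some $\tau\in(0,1)$ with $c_\tau>\sqrt3$, then $\limsup_n\Pr(|S_n|>cD_n)\le\alpha(c_\tau)$.*

*(b) Let $R_n\ge1$. If $R_n=o(n^{1-a})$, or if $Q$ is strongly convex and $\log R_n=o(n^{1-a})$, then*
$$\lim_{n\to\infty}\ \sup_{|\beta_0-\beta^*|\le R_n}\Pr(|S_n|>cD_n)=\alpha(c). \tag{5}$$

*(c) Both ranges are sharp. There is a model satisfying Assumption 1 in which (5) fails for $R_n=\epsilon n^{1-a}$, for every $\epsilon>0$. There is a strongly convex one in which it fails for $R_n=\exp(\epsilon n^{1-a})$, for every $\epsilon>0$.*

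For instance, if SGD comes within unit distance of $\beta^*$ during the first 5% of the run, then the 95% interval has asymptotic coverage of at least 90%. This holds however large the earlier errors were, since $c_{0.05}>5.5$ and $\alpha(5.323)=0.1$.

The proof uses two lemmas. Let $\eta_t=-v'H^{-1}\nabla q(\beta^*,Y_t)$. These variables are i.i.d. with mean zero and variance $\sigma^2$. Given $m=m_n<n$, put
$$e_t=S_t-S_m-\sum_{s=m+1}^t\eta_s,\qquad\mathcal E_n=|e_n|+\Big(\frac1n\sum_{t=m+1}^ne_t^2\Big)^{1/2}.$$
The first lemma places no restriction on the size of the first $m$ iterates.

**Lemma 1.** *Suppose that $m/n\to\tau\in[0,1)$, that $c_\tau>\sqrt3$, and that $\mathcal E_n/(\sqrt n+|S_n|+D_n)\to0$ in probability. Then $\limsup_n\Pr(|S_n|>cD_n)\le\alpha(c_\tau)$.*

*Proof.* Let $N=n-m$ and
$$X_i=S_m+\sum_{s=m+1}^{m+i}\eta_s,\qquad\widetilde D^2=\frac1N\sum_{i=1}^N\Big(X_i-\frac iNX_N\Big)^2.$$
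We have the identity
$$S_{m+i}-\frac iNS_n=\Big(S_{m+i}-\frac{m+i}nS_n\Big)+\frac mn\Big(1-\frac iN\Big)S_n.$$
Since $N^{-1}\sum_{i=1}^N(1-i/N)^2\le1/3$, the triangle inequality gives
$$\widetilde D\le\sqrt{\frac nN}\,D_n+\frac m{\sqrt3\,n}|S_n|+C\mathcal E_n,\qquad|S_n|\le|X_N|+\mathcal E_n.$$
On the event $|S_n|>cD_n$ we have $\mathcal E_n\le o_P(1)(\sqrt n+|S_n|)$, and hence
$$\widetilde D\le\{c_\tau^{-1}+o_P(1)\}|X_N|+o_P(\sqrt n).$$
Fix $c'\in(\sqrt3,c_\tau)$ and $\epsilon>0$. It follows that
$$\Pr(|S_n|>cD_n)\le\Pr\big(c'\widetilde D\le|X_N|+\epsilon\sigma\sqrt N\big)+o(1).$$
Let $p_n(\mu)$ be the probability on the right when $S_m$ is replaced by the constant $\mu\sigma\sqrt N$. Because $S_m$ is independent of $(\eta_s)_{s>m}$, it suffices to bound $\sup_\mu p_n(\mu)$.

Take any subsequence along which $\mu_n\to\mu\in[-\infty,\infty]$. If $\mu$ is finite, Donsker's theorem and Theorem 1 give
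$$\limsup p_n(\mu_n)\le\Pr\big(c'\sqrt{V_\mu}\le|Z+\mu|+\epsilon\big)\le\alpha(c')+\epsilon,$$
as the density of $|Z+\mu|$ is less than one. If $\mu$ is infinite, then $(|X_N|,\widetilde D)/(|\mu_n|\sigma\sqrt N)\to(1,1/\sqrt3)$ in probability, so $p_n(\mu_n)\to0$. Now let $\epsilon\downarrow0$ and $c'\uparrow c_\tau$. ∎

The second lemma is a localized form of the linearization of Polyak and Juditsky (1992). Write $g_t=\nabla q(\beta_{t-1},Y_t)$ and $\rho_t=\nabla Q(\beta_{t-1})-H\Delta_{t-1}$.

**Lemma 2.** *Let Assumption 1 hold with $0<a<1$. Let $G_m\supset\dots\supset G_n$ be events with $G_t\in\mathcal F_t$ and $\mathbb E|\Delta_t|^21_{G_t}\le C\gamma_{t+1}$ for $m\le t\le n$. Then $e_t=-\sum_{s=m+1}^tv'H^{-1}\rho_s+r_t$, where*
$$\max_{m<t\le n}\mathbb E\,r_t^21_{G_n}=o(n),\qquad\mathbb E\sum_{s=m+1}^n|\rho_s|1_{G_n}=O(n^{1-a}).$$
*In particular, $\mathcal E_n1_{G_n}=o_P(\sqrt n)$ if $a>1/2$.*

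*Proof.* The bound on the $\rho_s$ follows from Assumption 1(ii). With $\zeta_s=g_s-\nabla Q(\beta_{s-1})-\nabla q(\beta^*,Y_s)$,
$$r_t=v'(\Delta_t-\Delta_m)+v'H^{-1}\sum_{s=m+1}^t(g_s-\zeta_s).$$
Summation by parts gives
$$\sum_{s=m+1}^tg_s=\frac{\Delta_m}{\gamma_{m+1}}-\frac{\Delta_t}{\gamma_t}+\sum_{s=m+1}^{t-1}\Big(\frac1{\gamma_{s+1}}-\frac1{\gamma_s}\Big)\Delta_s. \tag{6}$$
By Minkowski's inequality, the $L^2$ norm of (6) on $G_n$ is $O(n^{a/2})$.

On $G_n$, the $\zeta_s$ equal the martingale differences $\zeta_s1_{G_{s-1}}$. By Assumption 1(i) and (iii), $\mathbb E(|\zeta_s|^2\mid\mathcal F_{s-1})\le\epsilon+C_\epsilon|\Delta_{s-1}|^2$ for every $\epsilon>0$. The partial sums of these differences therefore have second moments $o(n)$. ∎

*Proof of Theorem 2.* Assumption 1(i) gives
$$\mathbb E(|\Delta_t|^2\mid\mathcal F_{t-1})\le|\Delta_{t-1}|^2-2\gamma_t\Delta_{t-1}'\nabla Q(\beta_{t-1})+K\gamma_t^2(1+|\Delta_{t-1}|^2). \tag{7}$$
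Convexity and Assumption 1(ii) give $x'\nabla Q(\beta^*+x)\ge\lambda\min(|x|,|x|^2)$.

We also use a standard fact about recursions, valid for $0<a<1$ and $j\in\{1,2\}$. If $k$ exceeds a constant and $0\le u_t\le(1-\lambda\gamma_t)u_{t-1}+C\gamma_t^{j+1}$ for $t>k$, then
$$u_t\le u_ke^{-\lambda(\Gamma_t-\Gamma_k)}+(2C/\lambda)\gamma_t^j,\qquad t\ge k. \tag{8}$$
This follows by induction, since $\gamma_{t-1}^j-\gamma_t^j=o(\gamma_t^{j+1})$.

*Part (a).* Choose $\tau'\in(\tau,1)$ with $c_{\tau'}>\sqrt3$. Put $k=\lfloor\tau n\rfloor$ and $m=\lfloor\tau'n\rfloor$, and for $M\ge1$ let $G_t=\{\max_{k\le s\le t}|\Delta_s|\le M\}$.

By (7), $(1+|\Delta_t|^2)\prod_{s>t}(1+K\gamma_s^2)$ is a nonnegative supermartingale. Its maximal inequality, applied from time $\nu$, gives
$$\Pr(G_n^c)\le\Pr(\nu>k)+C/M^2.$$
Again by (7), $u_t=\mathbb E|\Delta_t|^21_{G_t}$ satisfies $u_k\le M^2$ and, for large $n$,
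$$u_t\le(1-\lambda\gamma_t/M)u_{t-1}+K\gamma_t^2,\qquad t>k.$$
Since $\Gamma_m-\Gamma_k$ has order $n^{1-a}$, (8) gives $u_t\le C_M\gamma_{t+1}$ for $m\le t\le n$. As $M$ is arbitrary, Lemma 2 shows that $\mathcal E_n=o_P(\sqrt n)$. Apply Lemma 1 and let $\tau'\downarrow\tau$.

*Part (b).* When $|\Delta_{t-1}|>1$, combine (7) with $|\Delta_t|\le(|\Delta_{t-1}|^2+|\Delta_t|^2)/(2|\Delta_{t-1}|)$ to get
$$\mathbb E(|\Delta_t|\mid\mathcal F_{t-1})\le(1+K\gamma_t^2)|\Delta_{t-1}|-\lambda\gamma_t.$$
Thus $h_t=\mathbb E|\Delta_t|1_{\{\nu>t\}}$ satisfies $0\le h_t\le(1+K\gamma_t^2)h_{t-1}-\lambda\gamma_t\Pr(\nu\ge t)$. Iterating gives
$$\Pr(\nu>t)\le C|\Delta_0|/\Gamma_t.$$
If $Q$ is strongly convex, (7) and (8) give instead
$$\Pr(\nu>t)\le\mathbb E|\Delta_t|^2\le C(1+|\Delta_0|^2)e^{-\lambda\Gamma_t}+C\gamma_t. \tag{9}$$
The constants in these two bounds do not depend on $\beta_0$. So part (a) applies, for every small $\tau$, to any sequence of starting values with $|\Delta_0|\le R_n$. This proves the upper bound in (5).

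For the lower bound take $\beta_0=\beta^*$ and repeat the localization in (a) with $k=m=0$. Then $\mathcal E_n=o_P(\sqrt n)$, and Donsker's theorem gives $\Pr(|S_n|>cD_n)\to\alpha(c)$.

*Part (c).* After rescaling $q$, we may assume $\gamma_0<1$. Let $\beta=(x,y)'$ and $v=(1,0)'$, let $Y=\pm1$ with equal probabilities, and set
$$q(\beta,Y)=x^2/2+f(y)-Y\psi(\beta).$$
Here $f(y)=\sqrt{1+y^2}$ in the first model and $f(y)=y^2/2$ in the second. The function $\psi$ is smooth, is supported in the unit ball, has $\partial_1\psi(0)\ne0$, and is small enough that $q$ is convex. Assumption 1 holds with $\beta^*=0$.

Let $k=\lfloor\tau n\rfloor$. Choose $y_0$ so that the recursion $y_t=y_{t-1}-\gamma_tf'(y_{t-1})$ decreases to $y_k=1$. Then $y_0\le1+\Gamma_k$ in the first model and $\log y_0\le\Gamma_k+C$ in the second. For each small enough $\tau$, therefore, $y_0\le R_n$ for all large $n$.

Start SGD at $(0,y_0)'$. It follows this recursion until time $\nu=k$, so $S_t=0$ for $t\le k$. The first coordinate obeys $x_t=(1-\gamma_t)x_{t-1}+\gamma_tY_t\partial_1\psi(\beta_{t-1})$, whence $\mathbb Ex_t^2\le C\gamma_t$. By (6),
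$$S_t=\sum_{s=k+1}^tY_s\partial_1\psi(\beta_{s-1})+O_{L^2}(n^{a/2}),\qquad k<t\le n.$$
The proof of (a) shows that $\beta_{\lfloor rn\rfloor}\to0$ in probability for each $r\in(\tau,1)$. By bounded convergence, replacing $\partial_1\psi(\beta_{s-1})$ by $\partial_1\psi(0)$ changes the sums by $o(\sqrt n)$ in $L^2$. The limiting partial sum process is thus a multiple of $W((r-\tau)_+)$, and Brownian scaling gives
$$\frac{S_n^2}{D_n^2}\overset d\to\frac{Z^2}{(1-\tau)V_0-2\tau(1-\tau)ZJ+\tau^2Z^2/3}.$$

Let $\varsigma=\operatorname{sign}Z$. For small $\tau$, the limit exceeds $c^2$ exactly when $|Z|$ exceeds the positive root $z_\tau$ of
$$(1-c^2\tau^2/3)z^2+2c^2\tau(1-\tau)\varsigma Jz-c^2(1-\tau)V_0=0.$$
This event has probability $2\mathbb E\bar\Phi(z_\tau)$. We have $z_0=c\sqrt{V_0}$, and the derivative of $z_\tau$ at zero is $-z_0/2-c^2\varsigma J$. Also $|z_\tau-z_0|\le C\tau\sqrt{V_0}$, because $J^2\le V_0$. By dominated convergence and the symmetry of $\varsigma$, the probability has derivative $\mathbb E\,z_0\phi(z_0)>0$ at $\tau=0$. It therefore exceeds $\alpha(c)$ for all small $\tau>0$. ∎

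### 2.3 Honest inference in the linear regression model

Let $y_t=x_t'\beta^*+\varepsilon_t$ and $\beta_t=\beta_{t-1}-\gamma_tx_t(x_t'\beta_{t-1}-y_t)$. Here the restriction on the starting value disappears. The interval remains valid even when SGD is still far from $\beta^*$ at the end of the run.

**Theorem 3.** *Let $(x_t,\varepsilon_t)$ be i.i.d. from a fixed law with $\mathbb Ex_t\varepsilon_t=0$ and $\mathbb E|x_t|^4+\mathbb E|x_t\varepsilon_t|^2<\infty$. Suppose that $H=\mathbb Ex_tx_t'$ is positive definite and $\sigma^2>0$. Then, for all $\gamma_0>0$, $1/2<a<1$ and $c>\sqrt3$,*
$$\lim_{n\to\infty}\ \inf_{\beta_0,\beta^*\in\mathbb R^d}\Pr\big(\text{the interval (1) contains }v'\beta^*\big)=1-\alpha(c).$$
*The length of the interval is $O_P(n^{-1/2}+|\beta_0-\beta^*|/n)$, uniformly in $\beta_0$ and $\beta^*$.*

*Proof.* Assumption 1 holds and $Q$ is strongly convex. Let
$$\Pi_t=(I-\gamma_tx_tx_t')\cdots(I-\gamma_1x_1x_1'),\qquad f_t=\sum_{s=1}^t\Pi_s'v.$$
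By linearity, $S_t=f_t'\Delta_0+S_t^0$, where the superscript $0$ refers to the run with $\Delta_0=0$. Neither $f_t$ nor $S_t^0$ depends on $(\beta_0,\beta^*)$. The run with $\Delta_0=0$ has limiting coverage $1-\alpha(c)$. It therefore suffices to verify the condition of Lemma 1 with $m=\lfloor\sqrt n\rfloor$, for an arbitrary sequence of initial errors $\Delta_0$.

By (9) and Lemma 2, $\mathcal E_n^0=o_P(\sqrt n)$. The bound $\mathbb E|(I-\gamma x_tx_t')u|^2\le(1-2\lambda\gamma+C\gamma^2)|u|^2$ gives $\mathbb E\|\Pi_t\|^2\le Ce^{-\lambda\Gamma_t}$. Hence
$$\delta_n:=\sup_{t>m}|f_t-f_m|=o_P(1/n).$$
Since $|\Delta_0|$ is unrestricted, $\delta_n|\Delta_0|$ need not be small. We show that the part of $\Delta_0$ that affects the statistic is controlled by $D_n$ and $S_n$.

Let $P$ be the orthogonal projection onto the random subspace spanned by $f_1,f_2,\dots$. Because $d$ is finite, this subspace is spanned by $f_1,\dots,f_\ell$ for a finite random $\ell$. By equivalence of norms there is a finite random $\kappa$ such that
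$$|Pu|\le\kappa\max_{t\le\ell}|f_t'u|\qquad\text{for all }u\in\mathbb R^d.$$
Neither $\ell$ nor $\kappa$ depends on $n$ or $\Delta_0$. The definition of $D_n$ gives $|S_t|\le\sqrt nD_n+|S_n|$ for $t\le n$. On the event $\{\ell\le n\}$, whose probability tends to one, it follows that
$$|P\Delta_0|\le\kappa\Big(\sqrt nD_n+|S_n|+\max_{t\le\ell}|S_t^0|\Big).$$
Now $|(f_t-f_m)'\Delta_0|\le\delta_n|P\Delta_0|$ for $t>m$. Therefore
$$\mathcal E_n\le\mathcal E_n^0+2\delta_n|P\Delta_0|\le o_P(1)\,(\sqrt n+|S_n|+D_n),$$
and Lemma 1 applies with $\tau=0$.

For the length, use $D_n\le D_n^0+2|\Delta_0|\sup_t|f_t|$. Here $D_n^0=O_P(\sqrt n)$, and $\sup_t|f_t|$ is finite almost surely. ∎

The two competitors in the experiments of LLSS lack this property, even for estimating a mean. Take $x_t=1$ and $\gamma_0<1$, fix $n$, and let $\Delta_0\to\infty$. Then $\Delta_t/\Delta_0\to w_t=\prod_{s=1}^t(1-\gamma_s)$. The estimation error is asymptotic to $A_n\Delta_0/n$, where $A_n=\sum_{t=1}^nw_t$ increases to a finite limit $A$. So even the interval that uses the true asymptotic variance has worst-case coverage zero.

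* The plug-in t-statistic of Chen et al. (2020) tends to $A_n/(\sum_{t=0}^{n-1}w_t^2)^{1/2}\ge A_n/\sqrt{1+A_n}$. This exceeds 1.96 once $A_n\ge5$, which holds for small $\gamma_0$ and large $n$. Its worst-case coverage is then zero.

* The online batch-means estimator $\widehat\Upsilon$ of Zhu, Chen and Wu (2023) uses batches $B_k$ that end at $k$, with $|B_k|=o(k)$ and diverging average size. The limit of $n\widehat\Upsilon/\Delta_0^2$ is at most
$$\frac{2n\sum_{k\le n}(\sum_{t\in B_k}w_t)^2}{\sum_{k\le n}|B_k|}+\frac{2A^2\max_{k\le n}|B_k|}n,$$
which tends to zero with $n$. The limiting t-statistic diverges, and the worst-case coverage is zero for all large $n$.

For random scaling, the same iterated limit of $|S_n|/D_n$ is $\sqrt3$. The constant $\sqrt3$ in Theorem 3 therefore cannot be lowered.

## 3 Slowly Decaying Step Sizes

When $a<1/2$, the central limit theorem around $\beta^*$ can fail from a fixed starting value, because the bias has order $\gamma_n\gg n^{-1/2}$. This bias also inflates the random scale. Whether the inflation is enough depends on the confidence level.

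**Assumption 2.** $Q$ is strongly convex and three times differentiable at $\beta^*$, and $\mathbb E|\nabla q(\beta,Y)|^4\le K(1+|\beta-\beta^*|^4)$ for all $\beta$.

Let $\Sigma$ solve $H\Sigma+\Sigma H=\Omega$, and define
$$b=-\frac12\sum_{i,j,k}(H^{-1}v)_i\,\partial_{ijk}Q(\beta^*)\,\Sigma_{jk},\qquad a^*(c)=\frac{18}{9+\sqrt{9+24c^2}}.$$
The constant $b$ is the first-order bias coefficient of Dieuleveut, Durmus and Bach (2020).

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\beta_0$ fixed, $0<a<1/2$ and $b\ne0$. Then, in probability,*
$$\frac{v'(\bar\beta_n-\beta^*)}{\gamma_n}\to\frac b{1-a},\qquad\frac{S_n^2}{D_n^2}\to\frac{3(3-a)(3-2a)}{2a^2}.$$
*Consequently, the coverage of (1) tends to one if $a>a^*(c)$ and to zero if $a<a^*(c)$.*

*Proof.* By (7) and (8), $\mathbb E|\Delta_t|^2=O(\gamma_t)$. Square the identity $|\Delta_t|^2=|\Delta_{t-1}|^2-2\gamma_t\Delta_{t-1}'g_t+\gamma_t^2|g_t|^2$ and take expectations. For large $t$ this gives $\mathbb E|\Delta_t|^4\le(1-\lambda\gamma_t)\mathbb E|\Delta_{t-1}|^4+C\gamma_t^3$. By (8), $\mathbb E|\Delta_t|^4=O(\gamma_t^2)$.

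Next, sum over $t\le n$ the identity
$$\gamma_t^{-1}(\Delta_t\Delta_t'-\Delta_{t-1}\Delta_{t-1}')=-g_t\Delta_{t-1}'-\Delta_{t-1}g_t'+\gamma_tg_tg_t'.$$
We estimate each sum in $L^1$.

* The left side is $O(\log n)$, by summation by parts.
* In the first two terms on the right, we may replace $g_t$ by $H\Delta_{t-1}$. The error is $O(\sum_{t\le n}\gamma_t^{3/2})$ from $\rho_t$ and $O(\Gamma_n^{1/2})$ from the martingale part. Both are $o(\Gamma_n)$.
* Since $g_t-\nabla q(\beta^*,Y_t)\to0$ in $L^2$, the last sum is $\Gamma_n\Omega+o(\Gamma_n)$.

The map $X\mapsto HX+XH$ is invertible, so $\Gamma_n^{-1}\sum_{t\le n}\Delta_{t-1}\Delta_{t-1}'\to\Sigma$ in $L^1$.

For every $\epsilon>0$, $\rho_t$ differs from its quadratic Taylor term by at most $\epsilon|\Delta_{t-1}|^2+C_\epsilon|\Delta_{t-1}|^3$. Hence $N_t=-\sum_{s\le t}v'H^{-1}\rho_s$ satisfies $N_t/\Gamma_t\to b$ in $L^1$. Also $\max_{t\le n}|N_t|=O_P(\Gamma_n)$. Together these give
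$$\frac1n\sum_{t=1}^n(N_t-b\Gamma_t)^2=o_P(\Gamma_n^2).$$
Lemma 2 with $m=0$ gives $\max_{t\le n}\mathbb E(S_t-N_t)^2=O(n)=o(\Gamma_n^2)$. We conclude that $S_n/\Gamma_n\to b$ and
$$\frac{D_n^2}{\Gamma_n^2}\to b^2\int_0^1(r^{1-a}-r)^2dr=\frac{2a^2b^2}{3(3-a)(3-2a)}.$$
The resulting limit of $S_n^2/D_n^2$ decreases in $a$ and equals $c^2$ at $a=a^*(c)$. ∎

**Table 2.** The threshold $a^*(c)$ at the critical values used by LLSS.

| Two-sided confidence level | 80% | 90% | 95% | 98% |
|---|---|---|---|---|
| Critical value $c$ | 3.875 | 5.323 | 6.747 | 8.613 |
| Threshold $a^*(c)$ | 0.638 | 0.511 | 0.427 | 0.351 |

The threshold depends neither on the model nor on $\gamma_0$. At $a=0.45$, for example, the 95% interval covers with probability tending to one, while the 90% interval computed from the same iterates covers with probability tending to zero.
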